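\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,natbib,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\smed}{smed}
\DeclareMathOperator{\dmed}{dmed}

\title{\textbf{Fixed effects as generated regressors: oracle inference when an unknown minority of periods is endogenous}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cross-sectional moment condition may contain a fixed effect that has to be recovered from a panel regression whose shocks also move the cross-sectional outcome. \cite{huang} proves a central limit theorem for this problem when $T/\sqrt N\to\infty$ and a regression on the panel history can be learned fast enough. We show that much shorter panels suffice, with no learning step, if a strict majority of the periods is exogenous. The researcher need not know which periods these are, and the outcome may depend on the others in any way. Our estimator is asymptotically equivalent to GMM with the true fixed effects. It requires $T^{q+1}/N\to\infty$ for moments with $q+1$ derivatives, $T/\log N\to\infty$ for analytic moments such as the logit score, and only $T\to\infty$ for polynomial moments. When $T/\sqrt N\to\infty$, the majority condition can instead be placed on the residual from a learned regression, which weakens the earlier learning condition. Lower bounds show that the majority threshold, the exponent $1/(q+1)$ and the order $\log N$ cannot be improved.
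\end{abstract}

\section{Introduction}

This paper studies inference on a parameter $\mu_0$ defined by
\begin{equation}
\E[m(W_i,\alpha_i,\mu_0)]=0,
\label{eq:mom}
\end{equation}
where $W_i$ is observed for $i=1,\dots,N$ and $\alpha_i$ is the unobserved fixed effect in the panel regression
\begin{equation}
Y_{it}=X_{it}'\beta_0+\alpha_i+u_{it},\qquad t=1,\dots,T.
\label{eq:panel}
\end{equation}
The shocks $u_{it}$ are sequentially exogenous and their distribution is unknown. They may be related to $W_i$. For instance, a few years of weak demand lower the measured sales of a product and can also lead the firm to withdraw it.

\begin{example}\label{ex:ols}
Let $W_i=\mu_{01}+\mu_{02}\alpha_i+v_i$ with $\E(v_i|\alpha_i)=0$, as in a regression of long-run student outcomes on teacher value-added. The moment function is $m(W,\alpha,\mu)=(1,\alpha)'(W-\mu_1-\mu_2\alpha)$, and $v_i$ may be correlated with the $u_{it}$.
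\end{example}

Theorem 1 of \cite{huang} gives a $\sqrt N$-normal estimator that allows such correlation. It adds $a_iu_{iT}$ to the moment function, where $a_i=\E[\partial_\alpha m(W_i,\alpha_i,\mu_0)|X_{i1},\dots,X_{iT},\alpha_i]$. The result has three costs. The panel must be long, with $T\propto N^g$ and $1/2<g<1$. The function $a_i$, whose number of arguments grows with $T$, must be learned with mean squared error $o_p(T/N)$. Finally, the noise $a_iu_{iT}$ stays in the limit distribution.

We remove all three costs when a share $1/2+\epsilon$ of the periods is exogenous, in the sense that $W_i$ does not help to predict the shocks of those periods. The exogenous set is unknown. The other periods are unrestricted, and their endogeneity may be too weak to detect. Theorem \ref{thm:main} shows that our estimator differs by $o_p(N^{-1/2})$ from the infeasible GMM estimator that observes every $\alpha_i$, under the following growth conditions.
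\begin{center}
\begin{tabular}{ll}
\hline
Dependence of $m$ on $\alpha$ & Panel length\\
\hline
$q+1$ derivatives & $T^{q+1}/N\to\infty$\\
analytic in a strip (logit score) & $T/\log N\to\infty$\\
polynomial (Example \ref{ex:ols}) & $T\to\infty$\\
\hline
\end{tabular}
\end{center}
The shocks need only four conditional moments in each case.

The theorem also covers the setting of \cite{huang}. When $T/\sqrt N\to\infty$, the researcher may supply a learned function $\tilde a_i$. We then ask only that $\partial_\alpha m-\tilde a_i$ be nearly uncorrelated with a majority of the shocks. In a dynamic panel, the learning condition of that paper implies this for all of the first $T-1$ shocks. Section \ref{sec:theory} gives the exact comparison, including the regularity conditions that we strengthen.

Some restriction on the endogeneity is unavoidable in shorter panels. If $v_i$ in Example \ref{ex:ols} may load on the time average of all the shocks, slopes that differ by $1/T$ are observationally equivalent. Theorem \ref{thm:lower} shows that our restriction is tight: with exactly half of the periods exogenous, slopes that differ by $T^{-1/2}$ are observationally equivalent. It also shows that the exponent in the first row of the table and the condition in the second row are optimal, even when every period is exogenous.

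\bigskip

\textbf{Literature}
\bigskip

Besides \cite{huang}, the closest work is on higher-order Neyman orthogonality, developed by \cite{bjw} for likelihoods and by \cite{bjnw} for moment conditions. Orthogonality of order $q$ reduces the bias to $T^{-(q+1)/2}$, so the growth condition in the first row of the table is already familiar from those papers. The construction of \cite{bjnw} uses independent copies of the data within a unit. Here there is one $W_i$ per unit and it depends on the shocks of unknown periods, so averaging such a correction over periods can leave a bias of order $T^{-1/2}$. \cite{bdpw} obtain exponentially small bias for average effects in parametric panel models. \cite{cgk} treat Example \ref{ex:ols} with $v_i$ orthogonal to the measurement error. Our Taylor expansion around a pilot estimate, with U-statistics in place of powers of its error, is the device of \cite{zlz}; see also \cite{kl} and \cite{ck}. The cross-fitting follows \cite{cher} and \cite{huang}.

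Identification by a majority comes from the literature on invalid instruments \citep{han,kang}. Selection methods such as that of \cite{gkcs} need invalid instruments to be well separated from valid ones, and \cite{guo} gives confidence intervals without separation. We do not select periods. We use the fact that a location can be estimated consistently by Fourier methods when a minority of Gaussian observations have shifted means \citep{caijin,kg}. Our version of this idea allows dependent, heteroskedastic and non-Gaussian data. It combines the product of \cite{mcleish} with Fourier inversion of a distribution function as in \cite{dgj}. For the nonlinear terms we use an overlap argument of the kind found in \cite{scv}. What is new is the combination that removes endogeneity from every order of the expansion, including orders that grow with $N$, at no first-order cost in variance.

\bigskip

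Section 2 sets out the model. Section 3 constructs the estimator and Section 4 states the central limit theorem. Section 5 gives the lower bounds and Section 6 checks the assumptions in examples. The appendices contain the proofs.

\section{Fixed effects and endogenous periods}

For each $N$ the individuals are i.i.d. Their distribution, and with it $T$, $\beta_0$ and $\mu_0$, may change with $N$. The dimensions of $X_{it}$, $m$ and $\mu$ are fixed. We drop the index $i$ when possible. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $K$ for a fixed finite constant. Let
\[
\F_{t-1}=\sigma(\alpha,Y_1,\dots,Y_{t-1},X_1,\dots,X_t).
\]

\begin{assumption}\label{as:model}
\begin{enumerate}[label=(\roman*)]
\item Equation (\ref{eq:panel}) holds with $\E[u_t|\F_{t-1}]=0$, $\E[u_t^4|\F_{t-1}]\le K$ and $\E\|X_t\|^4\le K$ for all $t$.
\item The parameter space $\Theta$ is fixed, compact and convex, and contains the ball of radius $1/K$ around $\mu_0$. Equation (\ref{eq:mom}) holds, and $\|\E m(W,\alpha,\mu)\|\ge\|\mu-\mu_0\|/K$ on $\Theta$.
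\end{enumerate}
\end{assumption}

Condition (ii) is the uniform version of a unique solution with a full-rank Jacobian. Condition (i) does not involve $W$. We measure the relation between $W$ and the shocks separately for each period.

\begin{definition}
The endogeneity of period $t$ is $d_t=\big\|\E[u_t|W,\F_{t-1}]\big\|_2$. The period is exogenous if $d_t=0$.
\end{definition}

To see why $d_t$ matters, suppose that $\beta_0$ is known and that a pilot estimate $\tilde\alpha$ has been computed from the early periods. Put
\begin{equation}
D=\alpha-\tilde\alpha,\qquad c_j(\mu)=\frac1{j!}\,\partial_\alpha^jm(W,\tilde\alpha,\mu).
\label{eq:cj}
\end{equation}
Taylor's formula gives
\begin{equation}
m(W,\alpha,\mu_0)=\underbrace{c_0(\mu_0)}_{I}+\underbrace{c_1(\mu_0)D}_{II}+\underbrace{\sum_{j=2}^qc_j(\mu_0)D^j}_{III}+R,
\label{eq:taylor}
\end{equation}
with a remainder $R$ of order $|D|^{q+1}$. Term $I$ is observed. Each later period supplies a residual $r_t=Y_t-X_t'\beta_0-\tilde\alpha=D+u_t$. If $t_1<\dots<t_j$ are exogenous, iterated expectations give $\E[c_jr_{t_1}\cdots r_{t_j}]=\E[c_jD^j]$. The means of $II$ and $III$ would therefore be easy to estimate if the exogenous periods were known.

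An endogenous period adds the bias $\E[c_1u_t]$ to the estimate of $II$. The shocks are orthogonal, so Bessel's inequality gives
\begin{equation}
\sum_{t=1}^T\|\E[\xi u_t]\|^2\le K^{1/2}\,\E\|\xi\|^2\qquad\text{for every random vector }\xi.
\label{eq:bessel}
\end{equation}
The average bias over periods is thus $O(T^{-1/2})$. This order is attained in Example \ref{ex:ols} when $v$ is the normalized sum of a fixed share of the shocks. Averaging over periods can therefore fail for every $T=o(N)$.

\section{Inference procedure}

\subsection{Constructing the Corrected Moments}

We estimate $II$ and $III$ with two different medians. Both are applied to vectors one coordinate at a time. Fix an order $q\ge1$ and a margin $\epsilon\in(0,1/2)$, and set
\begin{gather*}
T_0=\lfloor\epsilon T/2\rfloor,\qquad \cP=\{T_0+1,\dots,T\},\qquad \lambda=(\log(T/q))^{1/4},\\
n=\min\{|\cP|,\lceil\log N\rceil\},\qquad k=\lfloor\epsilon n/4\rfloor .
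\end{gather*}
The first $T_0$ periods are reserved for the pilot.

\medskip
\textbf{The linear term.} Each $t\in\cP$ gives an estimate of the mean of $II$, with noise of order $N^{-1/2}$. The sample median of these estimates is not accurate enough, because a fixed share of endogenous periods can move it by the same order. We remove the noise before taking the median.

\begin{definition}\label{def:dmed}
For real numbers $Z_{it}$, $i=1,\dots,M$, $t\in\cP$, and $\iota=\sqrt{-1}$, let
\begin{align*}
\hat\varphi(w)&=\frac1{|\cP|}\sum_{t\in\cP}\prod_{i=1}^M\Big(1+\frac{\iota wZ_{it}}{\sqrt M}\Big),\\
\hat\Gamma(x)&=\frac2\pi\int_0^\lambda\Big(1-\frac w\lambda\Big)\operatorname{Im}\big\{e^{-\iota w\sqrt Mx}\hat\varphi(w)\big\}\frac{dw}w .
\end{align*}
The \emph{deconvolved median} $\dmed\{Z_{it}\}$ is the smallest zero of $\hat\Gamma$.
\end{definition}

A zero always exists (Lemma \ref{lm:dmed}). By independence across $i$, the product has mean close to $\exp(\iota w\sqrt M\,\E Z_{it})$, whatever the variance of $Z_{it}$. Hence $\hat\Gamma(x)$ estimates a smoothed average of the signs of $\E Z_{it}-x$.

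\medskip
\textbf{The nonlinear terms.} A median over products $r_{t_1}\cdots r_{t_j}$ can fail, since most products may contain an endogenous period. We take a median over sets of periods. Draw $\cT\subset\cP$ with $|\cT|=n$ uniformly at random, independently of the data. The letter $A$ always denotes a subset of $\cT$ with $k$ elements. Define
\begin{equation}
U_{j,A}=\binom kj^{-1}\sum_{A'\subset A,\,|A'|=j}\ \prod_{t\in A'}r_t,\qquad
Q_{j_0,A}(\mu)=\sum_{j=j_0}^qc_j(\mu)U_{j,A}\quad(j_0=1,2).
\label{eq:U}
\end{equation}

\begin{definition}
The \emph{subset median} of real numbers $z_A$ is
\[
\smed_Az_A=\min_{B\subset\cT,\ |B|=\lceil n/2\rceil}\ \max_{A\subset B}z_A .
\]
\end{definition}

Under a majority condition, the subset median lies between the smallest and the largest $z_A$ over sets of exogenous periods (Lemma \ref{lm:smed}). The extreme over exponentially many sets inflates the noise by a factor $\sqrt n$. For $II$ this would cancel the gain $k^{-1/2}$ from averaging. For $III$ the noise is of smaller order, and the inflation is harmless.

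\subsection{Implementation}

When $q=1$ the procedure accepts an optional learned function. Choose $1\le J<T$, and let $\bar r$ and $\bar u$ be averages over the last $J$ periods. The learned function $\tilde a$ has the dimension of $m$ and may depend on $(Y_1,\dots,Y_{T-J},X_1,\dots,X_{T-J+1})$. The default is $\tilde a=0$, and we always take $\tilde a=0$ when $q\ge2$.

Given a slope estimate $\tilde\beta$, the pilot is a median of means \citep{ny}. Let $\rho=\max\{4(q+1),30\kappa\}$, where $\kappa$ is the growth exponent of $m$ in Assumption \ref{as:smooth} below. Form $2\rho+1$ disjoint blocks of $p=\lfloor T_0/(2\rho+1)\rfloor$ consecutive periods among the first $T_0$. Let $\tilde\alpha$ be the median of the block means of $Y_t-X_t'\tilde\beta$. Put $r_t=Y_t-X_t'\tilde\beta-\tilde\alpha$, and compute $c_j$ and $Q_{j_0,A}$ from (\ref{eq:cj}) and (\ref{eq:U}).

\begin{algorithm}\label{alg}
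\begin{enumerate}
\item Divide the individuals into a fixed number $L\ge3$ of folds $I_l$ whose sizes differ by at most one. Write $\Pn_l$ for the average over $I_l$.
\item For each $l$:
\begin{enumerate}
\item Pick $l'\ne l$ and compute a slope estimate $\tilde\beta_{ll'}$ outside $I_l\cup I_{l'}$. Using it on $I_{l'}$, let $\tilde\mu_l$ minimize over $\Theta$ the norm of
\[
\Psi(\mu)=\Pn_{l'}c_0(\mu)+1\{q\ge2\}\,\smed_A\Pn_{l'}Q_{1,A}(\mu).
\]
\item Compute $\tilde\beta_l$ and the optional function $\tilde a_l$ outside $I_l$. Using them on $I_l$, obtain pilots $\tilde\alpha_{il}$ and the correction
\[
\hat\psi_l=\Pn_l[\tilde a_l\bar r]+\dmed\big\{(c_{1i}(\tilde\mu_l)-\tilde a_{il})r_{it}\big\}_{i\in I_l,\,t\in\cP}+\smed_A\Pn_lQ_{2,A}(\tilde\mu_l).
\]
The last term is zero when $q=1$.
\end{enumerate}
\item For a weighting matrix $\Upsilon_N$, let $\hat\mu$ minimize $\hat m^*(\mu)'\Upsilon_N\hat m^*(\mu)$ over $\Theta$, where
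\[
\hat m^*(\mu)=\frac1N\sum_{l=1}^L\sum_{i\in I_l}\big[m(W_i,\tilde\alpha_{il},\mu)+\hat\psi_l\big].
\]
\item Let $\hat G$ be the sample mean of $\partial_\mu m(W_i,\tilde\alpha_{il},\hat\mu)$, and let $\hat\Omega$ be the sample second moment matrix of $m(W_i,\tilde\alpha_{il},\hat\mu)+\tilde a_{il}\bar r_i$. Set
\[
\hat V=(\hat G'\Upsilon_N\hat G)^{-1}\hat G'\Upsilon_N\hat\Omega\Upsilon_N\hat G(\hat G'\Upsilon_N\hat G)^{-1}.
\]
\end{enumerate}
\end{algorithm}

\begin{remark}
A subset median involves at most $3^n\le3N^{1.1}$ pairs $(A,B)$, so it can be evaluated in polynomial time. The tuning constants are chosen to keep the proofs short, and the algorithm is well defined for all large $N$ under the assumptions below. Our bound on the error of the deconvolved median improves on $N^{-1/2}$ only by the slowly growing factor $\lambda$. We make no claim about small samples.
\end{remark}

\section{Asymptotic Theory}\label{sec:theory}

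We begin with the smoothness of $m$ and the length of the panel.

\begin{assumption}\label{as:smooth}
There are a constant $\Lambda\ge1$, an integer $\kappa\ge0$ and a function $F=F(W,\alpha)$ with $\E F^6\le K$ such that, for all $z\in\mathbb R$ and $\mu\in\Theta$,
\[
\|\partial_\mu^\nu\partial_\alpha^jm(W,z,\mu)\|\le j!\,\Lambda^jF\,(1+|z-\alpha|)^\kappa .
\]
The derivatives are required to exist, be continuous and obey this bound for multi-indices $|\nu|\le1$ with $0\le j\le q+1$, and for $|\nu|=2$ with $j=0$.
\end{assumption}

\begin{assumption}\label{as:rate}
$T\to\infty$, $T/N\to0$, and one of the following holds.
\begin{enumerate}
\item[(S)] $q\ge1$ is fixed and $T^{q+1}/N\to\infty$.
\item[(A)] $T/\log N\to\infty$ and $q=\big\lceil\log N/\sqrt{\log(T/\log N)}\,\big\rceil$.
\item[(P)] $q\ge2$ is fixed and $m$ is a polynomial in $\alpha$ of degree at most $q$.
\end{enumerate}
\end{assumption}

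Case (S) with $q=1$ contains the range $1/2<g<1$ of \cite{huang}. In case (A) we have $q\to\infty$, so Assumption \ref{as:smooth} asks for the derivative bounds of a function that is analytic in a strip around the real line.

Let $\E_l$ denote expectation over an individual in $I_l$, given the data outside $I_l$.

\begin{assumption}\label{as:first}
\begin{enumerate}[label=(\roman*)]
\item $\tilde\beta_l-\beta_0$ and $\tilde\beta_{ll'}-\beta_0$ are $O_p((NT)^{-1/2})$.
\item $\E_l\|\tilde a_l\|^4=O_p(1)$ and $\E_l\|\tilde a_l-a\|^2=o_p(J)$ for every $l$. Here $a$ is an $\F_{T-J}$-measurable vector that does not depend on the training data and satisfies $\E\|a\|^4\le K$.
\end{enumerate}
\end{assumption}

Condition (i) is the rate in Assumption 2(i) of \cite{huang}. In dynamic models it calls for an estimator without the bias of the within estimator. If $\tilde a_l=0$ or $J\to\infty$, the second part of (ii) follows from the first with $a=0$, and we take $a=0$ in those cases.

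The next assumption is the substantive one.

\begin{assumption}\label{as:maj}
There is an unknown nonrandom set $\cC\subset\{1,\dots,T\}$ with $|\cC|\ge(1/2+\epsilon)T$ and the following property. If $q=1$, then for every $l$,
\begin{equation}
\frac1T\sum_{t\in\cC}\big\|\E_l[(\partial_\alpha m(W,\alpha,\mu_0)-\tilde a_l)u_t]\big\|=o_p(N^{-1/2}).
\label{eq:maj1}
\end{equation}
If $q\ge2$, then
\begin{equation}
\max_{t\in\cC}d_t=o(N^{-1/2}).
\label{eq:maj2}
\end{equation}
\end{assumption}

The periods outside $\cC$ may be located anywhere, and the assumption places neither an upper nor a lower bound on their endogeneity. The following proposition gives two ways to obtain (\ref{eq:maj1}).

\begin{proposition}\label{pr:nest}
Let Assumptions \ref{as:model} and \ref{as:smooth} hold.
\begin{enumerate}[label=(\roman*)]
\item Condition (\ref{eq:maj2}) implies (\ref{eq:maj1}) with $\tilde a_l=0$.
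\item Condition (\ref{eq:maj1}) also holds if $\E_l\|\tilde a_l-a^\circ\|^2=o_p(T/N)$ for a function $a^\circ$ of the individual's variables that satisfies
\begin{equation}
\frac1T\sum_{t\in\cC}\big\|\E[(\partial_\alpha m(W,\alpha,\mu_0)-a^\circ)u_t]\big\|=o(N^{-1/2}).
\label{eq:huang}
\end{equation}
The left side is zero for $a^\circ=\E[\partial_\alpha m(W,\alpha,\mu_0)|\F_{T-J}]$ and $\cC=\{1,\dots,T-J\}$.
\end{enumerate}
\end{proposition}

We now control the preliminary estimator and the corrected moments.

\begin{proposition}\label{pr:prelim}
Under Assumptions \ref{as:model}--\ref{as:maj}, $\tilde\mu_l-\mu_0$ is $O_p(N^{-1/2})$ if $q\ge2$ and $O_p(T^{-1/2})$ if $q=1$.
\end{proposition}

\begin{proposition}\label{pr:equiv}
Let $m_i^*=m(W_i,\alpha_i,\mu_0)+a_i\bar u_i$. Under Assumptions \ref{as:model}--\ref{as:maj},
\[
\sqrt N\,\hat m^*(\mu_0)=\frac1{\sqrt N}\sum_{i=1}^Nm_i^*+o_p(1).
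\]
\end{proposition}

These propositions lead to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:model}--\ref{as:maj} hold. Suppose that $\E\,\partial_\mu m(W,\alpha,\mu_0)\to G$, that $\E[m^*m^{*\prime}]\to\Omega$, and that the symmetric matrices $\Upsilon_N$ converge in probability to a positive definite $\Upsilon$. Then
\begin{equation}
\sqrt N(\hat\mu-\mu_0)=-(G'\Upsilon G)^{-1}G'\Upsilon\frac1{\sqrt N}\sum_{i=1}^Nm_i^*+o_p(1)\xrightarrow{d}\mathcal N(0,V),
\label{eq:clt}
\end{equation}
where $V=(G'\Upsilon G)^{-1}G'\Upsilon\Omega\Upsilon G(G'\Upsilon G)^{-1}$, and $\hat V\xrightarrow{p}V$.

If no learned function is used, or if $J\to\infty$, then $m_i^*=m(W_i,\alpha_i,\mu_0)$ and
\[
\sqrt N(\hat\mu-\hat\mu^{\rm or})\xrightarrow{p}0,
\]
where $\hat\mu^{\rm or}$ is the GMM estimator with weight $\Upsilon_N$ computed from the true $\alpha_i$.
\end{theorem}

The theorem holds along every sequence of distributions that satisfies the assumptions. This includes sequences in which the periods outside $\cC$ have endogeneity of order $N^{-1/2}$.

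\begin{remark}[Comparison with Theorem 1 of \citealp{huang}]
Take $q=J=1$, $\cC=\{1,\dots,T-1\}$, and let $a=a^\circ$ be the conditional expectation learned in that paper. Its Assumption 2(ii) gives the learning rate in Proposition \ref{pr:nest}(ii). The covariance condition in its Assumption 3(ii) is (\ref{eq:huang}) with the norm outside the sum. The sufficient conditions offered there, mean independence or lagged outcomes among the regressors, make every term of the sum zero. Under either of them Assumption \ref{as:maj} holds, and (\ref{eq:clt}) gives the limit distribution of that paper. We do not cover designs in which its covariance condition holds only through cancellation across periods. We also use stronger moment and derivative bounds, and we do not treat shrinkage of the pilots.
\end{remark}

\begin{remark}[Variance]
If the last period is exogenous, the choice $J=1$ gives $\E[m^*m^{*\prime}]=\E[mm']+\E[aa'u_T^2]$. The oracle conclusion removes the second term. In Example \ref{ex:ols}, with $v$ independent of $\alpha$ and the panel, and with conditionally homoskedastic shocks, the asymptotic variance of the slope falls from $(\sigma_v^2+\mu_{02}^2\sigma_u^2)/\operatorname{Var}(\alpha)$ to $\sigma_v^2/\operatorname{Var}(\alpha)$. At the values in the exogenous simulation design of \cite{huang}, it falls from 3 to 2.
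\end{remark}

\section{Sharpness of the Conditions}

Each case of the next theorem relaxes one requirement of Theorem \ref{thm:main}: the majority, the tolerance in (\ref{eq:maj2}), the exponent in (S), or the growth condition in (A). As before, the distributions may change with $N$. Let $\mathsf L(z)=1/(1+e^{-z})$.

\begin{theorem}\label{thm:lower}
In each case below there are two sequences of distributions, with no covariates and i.i.d.\ standard normal shocks, that satisfy Assumptions \ref{as:model} and \ref{as:smooth} and have the following property. For no estimator does $\sqrt N(\hat\mu-\mu_0)$ have a centered normal limit under both.
\begin{enumerate}[label=(\roman*)]
\item The model is Example \ref{ex:ols}, $T=o(N)$ is even, and exactly $T/2$ periods are exogenous.
\item The model is Example \ref{ex:ols}, $T\le N$, and $d_t\le N^{-1/2}$ for every $t$.
\item All periods are exogenous and $T\le N^g$ with $g<1/(q+1)$. The moment is $m=f(\alpha)-\mu$ for a suitable fixed $f$ with $q+1$ bounded continuous derivatives.
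\item All periods are exogenous and $T\le B\log N$ for a given $B>0$. The moment is $m=\mathsf L(12\pi\sqrt B\,\alpha)-\mu$, which satisfies Assumption \ref{as:smooth} at every order.
\end{enumerate}
In cases (i), (iii) and (iv), no estimator is $\sqrt N$-consistent under both sequences.
\end{theorem}

By case (iv), no fixed multiple of $\log N$ is enough for all analytic moment functions. The proofs of (iii) and (iv) use an oscillating perturbation of the density of $\alpha$, as is customary in deconvolution \citep{fan}.

\section{Examples}

\begin{example}[Static panel]
Let the $u_t$ have mean zero and be independent of each other and of $(\alpha,X_1,\dots,X_T)$. Let $W$ be any function of $\alpha$, the regressors, independent noise and $(u_t)_{t\notin\cC}$. Then $d_t=0$ on $\cC$. With $\epsilon=0.01$, the outcome can be an arbitrary function of an unknown 49 percent of the shocks, subject only to the moment bounds.
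\end{example}

\begin{example}[Dynamic panel]
Let $Y_t=\beta_0Y_{t-1}+\alpha+u_t$ with fixed $|\beta_0|<1$ and i.i.d.\ $\mathcal N(0,\sigma^2)$ shocks independent of $(\alpha,Y_0)$. Let $W$ be any function of $\alpha$, independent noise and the outcomes in an unknown window $t_1\le t\le t_2$. For $t>t_2$ we have $d_t=0$. For $t<t_1$, Jensen's inequality, the Markov property and Gaussian regression give
\[
d_t\le\|\E[u_t|\F_{t-1},Y_{t_1}]\|_2\le\sigma|\beta_0|^{t_1-t}.
\]
Outside the window, only $O(\log N)$ periods have $d_t>1/N$. Assumption \ref{as:maj} thus holds with $\tilde a_l=0$ if the window has length at most $(1/2-2\epsilon)T$ and $T/\log N\to\infty$. This covers a decision taken after the sample on the basis of recent outcomes, even though that decision depends on every shock.
\end{example}

\begin{example}[Logit score]\label{ex:logit}
Let $W=(y,w')'$ with $y\in\{0,1\}$, and let $m=(y-\mathsf L(\alpha\mu_1+w'\mu_{-}))(\alpha,w')'$, as in the application of \cite{huang}. On the strip $|\operatorname{Im}z|\le\pi/2$ we have $|1+e^{-z}|\ge1$, so Cauchy's estimate gives $|\mathsf L^{(j)}|\le j!$ on $\mathbb R$. By Leibniz's rule and compactness of $\Theta$, the bound in Assumption \ref{as:smooth} holds for all $j$ with $\kappa=3$ and $F$ a multiple of $(1+|\alpha|+\|w\|)^3$. If $\alpha$ and $w$ have bounded moments of order 18, case (A) is available and $T/\log N\to\infty$ suffices.
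\end{example}

\section{Conclusion}

When a strict majority of periods is exogenous, replacing fixed effects by panel estimates need not cost anything to first order. This holds although the exogenous periods are unknown and, for analytic moments, although the panel is only slightly longer than $\log N$. It fails when the majority becomes a tie. A version of the estimator tuned for small $T$, and its finite-sample evaluation, remain to be developed.

\appendix
\counterwithin{lemma}{section}

\section{Proofs for Section \ref{sec:theory}}

Throughout, $N$ is large. The letter $C$ denotes constants that may change between occurrences and do not depend on $N$, $q$, $A$, $\mu$ or any summation index. Put
\[
\eta=\sqrt{q/T},\qquad\omega=\sqrt{q/k}.
\]
Each case of Assumption \ref{as:rate} gives $n\to\infty$, $q=o(n)$ and $q=o(\log N)$. Hence
\begin{equation}
T^{-1/2}\le\eta\le\omega\to0,\qquad n/k\le C,\qquad C^q=N^{o(1)}.
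\label{eq:orders}
\end{equation}

\textbf{Conditioning.} We work on one fold at a time. Its size is $M\asymp N$, its sample average is $\Pn$, and its slope estimate is $\tilde\beta$. We condition on $\cT$ and on the training data, that is, the data outside $I_l\cup I_{l'}$ in step 2(a) and outside $I_l$ in step 2(b). Expectations refer to this conditional law, under which the individuals in the fold are i.i.d. Outside an event of arbitrarily small probability, an $O_p(1)$ function of the training data is bounded by a constant, and an $o_p(1)$ function is bounded by a deterministic null sequence. We use these bounds as if they held surely. All estimates below are uniform over training data that satisfy them, so the conclusions hold unconditionally.

\textbf{The estimated slope.} Let $x_t$ be $X_t'(\beta_0-\tilde\beta)$ truncated to $[-T^{-1/2},T^{-1/2}]$. By Markov's inequality, the probability that the truncation binds for some individual and period is at most $NT\cdot T^2K\|\tilde\beta-\beta_0\|^4=O(T/N)=o(1)$. We may therefore replace $Y_t-X_t'\tilde\beta$ by $\alpha+e_t$, with $e_t=u_t+x_t$, in the definitions of $\tilde\alpha$ and $r_t$. Then $r_t=D+e_t$, the variable $x_t$ is $\F_{t-1}$-measurable, and
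\begin{equation}
|x_t|\le T^{-1/2},\qquad\max_t\|x_t\|_2=o(N^{-1/2}).
\label{eq:x}
\end{equation}
When $q\ge2$, condition (\ref{eq:maj2}) gives
\begin{equation}
\delta:=\max_{t\in\cC}\|\E[e_t|W,\F_{t-1}]\|_2=o(N^{-1/2}).
\label{eq:delta}
\end{equation}

\subsection{The pilot and the nonlinear terms}

Assumptions \ref{as:model}--\ref{as:maj} are in force in this subsection. Let $F^*=F(1+|D|)^\kappa$. For $0\le j\le q$, Assumption \ref{as:smooth} implies
\begin{equation}
\|c_j(\mu)\|\le\Lambda^jF^*,\qquad\|c_j(\mu)-c_j(\mu_0)\|\le C\Lambda^jF^*\|\mu-\mu_0\|.
\label{eq:cbound}
\end{equation}
Define
\[
V_0=F^*\sum_{j=1}^q\Lambda^j|D|^j,\qquad V_{j_0,A}=F^*\sum_{j=j_0}^q\Lambda^j|U_{j,A}-D^j|\quad(j_0=1,2).
\]

\begin{lemma}\label{lm:pilot}
$D$ is $\F_{T_0}$-measurable and $\|D\|_\rho\le C\eta$. Moreover $\|F^*\|_5\le C$ and $\|V_0\|_2\le C\eta$, and the remainder in (\ref{eq:taylor}) satisfies $\E\|R\|=o(N^{-1/2})$.
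\end{lemma}

\begin{proof}
Measurability is immediate. Let $\xi$ be the median of the block means of the $u_t$. By (\ref{eq:x}), $|D|\le|\xi|+T^{-1/2}$. Given the past of a block, its mean exceeds $y$ in absolute value with probability at most $K^{1/2}/(py^2)$. If $|\xi|>y$, at least $\rho+1$ blocks do so. A union bound and successive conditioning give
\[
\Pr(|\xi|>y)\le2^{2\rho+1}\Big(\frac{K^{1/2}}{py^2}\Big)^{\rho+1}\le(y_0/y)^{2\rho+2},\qquad y_0^2=4K^{1/2}/p.
\]
Integration gives $\E|\xi|^\rho\le2y_0^\rho$. Since $p\ge T/(Cq)$, we obtain $\|D\|_\rho\le C\eta$.

As $1/5=1/6+1/30$ and $\rho\ge30\kappa$, H\"older's inequality bounds $\|F^*\|_5$. As $\rho\ge4(q+1)$, we have $\|D^j\|_4\le(C\eta)^j$ for $j\le q+1$. Summing a geometric series bounds $\|V_0\|_2$.

In case (P), $R=0$. Otherwise the integral form of the remainder gives $\|R\|\le F^*(\Lambda|D|)^{q+1}$, so $\E\|R\|\le C(C\eta)^{q+1}$. In case (S) this is $O(T^{-(q+1)/2})=o(N^{-1/2})$. In case (A),
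\[
(C\eta)^{2q+2}\le\Big(\frac{C^2\log N}T\Big)^q\le\exp\Big\{-\tfrac12\log N\sqrt{\log(T/\log N)}\Big\}=o(N^{-1}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:U}
Let $q\ge2$ and $j_0\in\{1,2\}$.
\begin{enumerate}[label=(\roman*)]
\item $\|V_{j_0,A}\|_2\le Ck^{-1/2}\omega^{j_0-1}$ for every $A$.
\item $\|\max_AV_{1,A}\|_{20/9}\le C^q$.
\item If $A\subset\cC$, then $\big\|\E\sum_{j=j_0}^qc_j(\mu)(U_{j,A}-D^j)\big\|\le C\delta$ for every $\mu\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=\{t_1<\dots<t_k\}$. Let $S_{h,v}$ be the elementary symmetric polynomial of degree $h$ in $e_{t_1},\dots,e_{t_v}$, with $S_{0,v}=1$. For $h\ge1$,
\begin{equation}
S_{h,v}=\sum_{w=1}^vS_{h-1,w-1}(u_{t_w}+x_{t_w}).
\label{eq:rec}
\end{equation}
Let $\|\cdot\|_*$ be the $L^4$ norm conditional on $\F_{T_0}$. The square function inequality of \cite{burk}, followed by Minkowski's inequality, gives $\|\sum\xi_w\|_4^2\le C\sum\|\xi_w\|_4^2$ for any martingale differences $\xi_w$. Apply it conditionally to the terms of (\ref{eq:rec}) that contain $u_{t_w}$, using $\E[u_t^4|\F_{t-1}]\le K$. For the other terms use $|x_t|\le T^{-1/2}$, $v\le T$ and Cauchy--Schwarz. This yields a constant $b\ge1$ with
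\[
\|S_{h,v}\|_*^2\le b^2\sum_{w=1}^v\|S_{h-1,w-1}\|_*^2.
\]
Since $\sum_{w=1}^v\binom{w-1}{h-1}=\binom vh$, induction on $h$ gives
\begin{equation}
\|S_{h,v}\|_*\le b^h\binom vh^{1/2}.
\label{eq:S}
\end{equation}
Expanding $r_t=D+e_t$ in (\ref{eq:U}) gives the identity
\begin{equation}
U_{j,A}-D^j=\sum_{h=1}^j\binom jhD^{j-h}\binom kh^{-1}S_{h,k}.
\label{eq:hoeff}
\end{equation}

(i) For $1\le h\le j\le q$ we have $\binom kh^{-1/2}\le(h/k)^{h/2}\le\sqrt j\,k^{-1/2}\omega^{h-1}$. By (\ref{eq:S}), (\ref{eq:hoeff}), Lemma \ref{lm:pilot} and $\eta\le\omega$,
\[
\|U_{j,A}-D^j\|_4\le B_j:=\sum_{h=1}^j\binom jh(C\eta)^{j-h}b^h\binom kh^{-1/2}\le C^jk^{-1/2}\omega^{j-1}.
\]
Because $\omega\to0$,
\begin{equation}
\sum_{j=j_0}^q\Lambda^jB_j\le Ck^{-1/2}\omega^{j_0-1}.
\label{eq:B}
\end{equation}
H\"older's inequality with $\|F^*\|_4\le C$ proves (i).

(ii) For every $A$, $|S_{h,k}|$ is at most $\sum_{A'\subset\cT,|A'|=h}\prod_{t\in A'}|e_t|$. By successive conditioning, the $\|\cdot\|_*$ norm of this sum is at most $\binom nh(K^{1/4}+1)^h$. Also $\binom nh/\binom kh\le(3n/k)^h\le C^h$. Hence (\ref{eq:hoeff}) gives $\|\max_A|U_{j,A}-D^j|\|_4\le C^j$. Sum over $j$ and apply H\"older's inequality with $1/5+1/4=9/20$.

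(iii) The vector $c_j(\mu)D^{j-h}S_{h-1,w-1}$ is measurable with respect to $(W,\F_{t_w-1})$. By (\ref{eq:cbound}) and (\ref{eq:S}), its $L^2$ norm is at most $C\Lambda^j(C\eta)^{j-h}b^h\binom{w-1}{h-1}^{1/2}$. Since $t_w\in\cC$, the mean of its product with $e_{t_w}$ has norm at most $\delta$ times this bound. Cauchy--Schwarz gives $\sum_{w\le k}\binom{w-1}{h-1}^{1/2}\le\sqrt k\binom kh^{1/2}$. It follows from (\ref{eq:rec}) and (\ref{eq:hoeff}) that
\[
\|\E[c_j(\mu)(U_{j,A}-D^j)]\|\le C\sqrt k\,\delta\Lambda^jB_j.
\]
Now apply (\ref{eq:B}).
\end{proof}

\begin{lemma}\label{lm:max}
Let $q\ge2$, and let $f_A$ be scalar functions of an individual's variables with $|f_A|\le V_{j_0,A}$. Then $\max_A|\Pn f_A-\E f_A|$ is $O_p(N^{-1/2})$ for $j_0=1$ and $o_p(N^{-1/2})$ for $j_0=2$.
\end{lemma}

\begin{proof}
Let $\bar V=\max_AV_{1,A}$ and $\tau=N^{0.48}$. Lemma \ref{lm:U}(ii) and (\ref{eq:orders}) give $\E\bar V^{20/9}\le N^{o(1)}$. Therefore
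\begin{align*}
\Pr(\max_i\bar V_i>\tau)&\le N^{1+o(1)}\tau^{-20/9}\to0,\\
\E[\bar V1\{\bar V>\tau\}]&\le N^{o(1)}\tau^{-11/9}=o(N^{-1/2}).
\end{align*}
We may thus replace $f_A$ by $f_A1\{\bar V\le\tau\}$. There are at most $2^n$ sets $A$. Bernstein's inequality, a union bound and Lemma \ref{lm:U}(i) bound the maximum for the truncated functions by
\[
O_p\big(\sqrt{n/N}\,k^{-1/2}\omega^{j_0-1}+\tau n/N\big).
\]
The result follows from $n/k\le C$, $\omega\to0$ and $n\le\lceil\log N\rceil$.
\end{proof}

\begin{lemma}\label{lm:smed}
With probability tending to one, $\cT$ is such that, for all real numbers $z_A$,
\[
\min_{A\subset\cC}z_A\le\smed_Az_A\le\max_{A\subset\cC}z_A.
\]
\end{lemma}

\begin{proof}
We have $|\cC\cap\cP|\ge(1/2+\epsilon/2)T$. Hence $|\cC\cap\cT|$ is hypergeometric with mean at least $(1/2+\epsilon/2)n$ and variance at most $n/4$. By Chebyshev's inequality, $|\cC\cap\cT|\ge n/2+k$ with probability tending to one. On this event some admissible $B$ lies inside $\cC$, which gives the upper bound. Every admissible $B$ shares at least $k$ elements with $\cC$, which gives the lower bound.
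\end{proof}

\subsection{The linear term}

\begin{lemma}\label{lm:dmed}
The function $\hat\Gamma$ of Definition \ref{def:dmed} has a smallest zero. Suppose that the vectors $(Z_{it})_{t\in\cP}$ are i.i.d.\ over $i$, with means $\gamma_t$ and covariances $\Sigma_{st}$, and that
\begin{equation}
\max_t\E Z_t^2\le C,\qquad\frac1{|\cP|}\sum_t\gamma_t^2\le C\eta,\qquad\frac1{|\cP|^2}\sum_{s,t}|\Sigma_{st}|\le C\eta.
\label{eq:dmedcond}
\end{equation}
Suppose also that $|\gamma_t-\theta|\le\delta'$ for a share at least $1/2+\epsilon'$ of $\cP$, with $\epsilon'\in(0,1/2)$ fixed. Then there is a constant $y_1$, depending only on $\epsilon'$, such that with probability tending to one
\[
|\dmed\{Z_{it}\}-\theta|\le\delta'+\frac{y_1}{\lambda\sqrt M}.
\]
\end{lemma}

\begin{proof}
Let
\[
\mathsf s(y)=\frac2\pi\int_0^1(1-v)\frac{\sin(vy)}v\,dv,\qquad\text{so that}\qquad\mathsf s'(y)=\frac2\pi\,\frac{1-\cos y}{y^2}.
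\]
The function $\mathsf s$ is odd and increases from $-1$ to $1$. Since $(\hat\varphi(w)-1)/w$ is a polynomial, $\hat\Gamma$ is continuous, and the Riemann--Lebesgue lemma gives $\hat\Gamma(x)-\mathsf s(-\lambda\sqrt Mx)\to0$ as $|x|\to\infty$. The zeros of $\hat\Gamma$ therefore form a nonempty compact set.

Let $\varphi(w)=|\cP|^{-1}\sum_te^{\iota w\sqrt M\gamma_t}$. Substituting $\varphi$ for $\hat\varphi$ in $\hat\Gamma$ gives
\[
\Gamma(x)=\frac1{|\cP|}\sum_t\mathsf s\big(\lambda\sqrt M(\gamma_t-x)\big).
\]
To compare $\hat\varphi$ with $\varphi$, we use $|z_1^M-z_2^M|\le M|z_1-z_2|\max(|z_1|,|z_2|)^{M-1}$ twice. Let $\Pi_t$ be the product for period $t$ in $\hat\varphi(w)$. Its mean is $(1+\iota w\gamma_t/\sqrt M)^M$. Since $|1+\iota y-e^{\iota y}|\le y^2/2$,
\[
|\E\Pi_t-e^{\iota w\sqrt M\gamma_t}|\le w^2\gamma_t^2e^{Cw^2}.
\]
Next, $\E[\Pi_s\overline{\Pi}_t]=z_1^M$ and $\E\Pi_s\,\E\overline{\Pi}_t=z_2^M$, where
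\[
z_1=\E\Big[\Big(1+\frac{\iota wZ_s}{\sqrt M}\Big)\Big(1-\frac{\iota wZ_t}{\sqrt M}\Big)\Big],\qquad
z_2=\Big(1+\frac{\iota w\gamma_s}{\sqrt M}\Big)\Big(1-\frac{\iota w\gamma_t}{\sqrt M}\Big).
\]
By Cauchy--Schwarz both have modulus at most $1+Cw^2/M$, and $z_1-z_2=w^2\Sigma_{st}/M$. Hence $|\operatorname{Cov}(\Pi_s,\Pi_t)|\le w^2|\Sigma_{st}|e^{Cw^2}$. Averaging both bounds and using (\ref{eq:dmedcond}), we obtain $\E|\hat\varphi(w)-\varphi(w)|\le C\sqrt\eta\,we^{Cw^2}$ for $w\ge0$. It follows that
\[
\E\sup_x|\hat\Gamma(x)-\Gamma(x)|\le C\sqrt\eta\,\lambda e^{C\lambda^2}\to0,
\]
because $\lambda^2=\sqrt{2\log(1/\eta)}$.

Choose $y_1>0$ with $\mathsf s(y_1)\ge1-\epsilon'$. For $x\le\theta-\delta'-y_1/(\lambda\sqrt M)$,
\[
\Gamma(x)\ge(\tfrac12+\epsilon')(1-\epsilon')-(\tfrac12-\epsilon')\ge\epsilon'.
\]
In the same way, $\Gamma(x)\le-\epsilon'$ for $x\ge\theta+\delta'+y_1/(\lambda\sqrt M)$. When $\sup|\hat\Gamma-\Gamma|<\epsilon'$, every zero of $\hat\Gamma$ lies between these two points.
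\end{proof}

\begin{lemma}\label{lm:linear}
Let Assumptions \ref{as:model}--\ref{as:maj} hold, and suppose that $\tilde\mu_l-\mu_0=O_p(T^{-1/2})$. Let $H$ be a coordinate of $c_1(\tilde\mu_l)-\tilde a_l$ on fold $I_l$. Then
\[
\dmed\{H_ir_{it}\}=\Pn_l[HD]+o_p(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{lm:dmed} to $Z_t=Hr_t$ with $\theta=\E[HD]$. We have $\|H\|_4\le C$ and $\|r_t-u_t\|_4\le C\eta$. H\"older's inequality gives, uniformly in $s$ and $t$,
\[
\E Z_t^2\le C,\qquad\gamma_t=\E[Hu_t]+O(\eta),\qquad\E[Z_sZ_t]=\E[H^2u_su_t]+O(\eta).
\]
By (\ref{eq:bessel}), the average of $\gamma_t^2$ is at most $C\eta^2$. For fixed $s$, the variables $(u_su_t)_{t>s}$ are orthogonal and have second moments at most $K$. Bessel's inequality gives $\sum_{t>s}(\E[H^2u_su_t])^2\le K\,\E H^4$, and hence $\sum_{t>s}|\E[H^2u_su_t]|\le C\sqrt T$. The average of $|\Sigma_{st}|$, including the diagonal, is therefore at most $C(T^{-1/2}+\eta)\le C\eta$. This proves (\ref{eq:dmedcond}), without using the exogeneity of any period.

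It remains to locate a majority of the means. Note that $\gamma_t-\theta=\E[He_t]$. If $q\ge2$, then $\tilde a_l=0$ and $H$ is measurable with respect to $(W,\F_{T_0})$. So $|\gamma_t-\theta|\le C\delta$ for $t\in\cC\cap\cP$.

If $q=1$, let $H_0$ be the corresponding coordinate of $\partial_\alpha m(W,\alpha,\mu_0)-\tilde a_l$. Assumption \ref{as:smooth} gives $|H-H_0|\le CF^*(|D|+\|\tilde\mu_l-\mu_0\|)$, so $\|H-H_0\|_2\le CT^{-1/2}$. By (\ref{eq:bessel}) and Cauchy--Schwarz,
\[
\frac1T\sum_t|\E[(H-H_0)u_t]|\le\frac CT=o(N^{-1/2}),
\]
since $q=1$ occurs only in case (S). With (\ref{eq:maj1}) and (\ref{eq:x}), this gives $T^{-1}\sum_{t\in\cC\cap\cP}|\gamma_t-\theta|=o(N^{-1/2})$. By Markov's inequality, $|\gamma_t-\theta|=o(N^{-1/2})$ uniformly on $\cC\cap\cP$ after at most $\epsilon T/4$ periods are removed.

In both cases Lemma \ref{lm:dmed} applies with $\epsilon'=\epsilon/4$ and $\delta'=o(N^{-1/2})$. Since $\lambda\to\infty$, the deconvolved median is $\theta+o_p(N^{-1/2})$. Finally, $\|HD\|_2\le C\eta\to0$, so $\Pn_l[HD]-\theta=o_p(N^{-1/2})$.
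\end{proof}

\subsection{The propositions and the central limit theorem}

\textbf{Proof of Proposition \ref{pr:nest}}

The vector $\partial_\alpha m(W,\alpha,\mu_0)$ is measurable with respect to $(W,\F_{t-1})$, so the mean of its product with $u_t$ has norm at most $Cd_t$. This proves (i). For (ii), inequality (\ref{eq:bessel}) gives
\[
\frac1T\sum_t\|\E_l[(\tilde a_l-a^\circ)u_t]\|\le CT^{-1/2}(\E_l\|\tilde a_l-a^\circ\|^2)^{1/2}=o_p(N^{-1/2}),
\]
and we add (\ref{eq:huang}). The last claim holds because $u_t$ is $\F_{T-J}$-measurable for $t\le T-J$.\hfill\qedsymbol

\bigskip
\textbf{Proof of Proposition \ref{pr:prelim}}

Write $\bar m(\mu)=\E m(W,\alpha,\mu)$. On any fold,
\begin{equation}
\sup_{\mu\in\Theta}\|\Pn\,\partial_\mu m(W,\tilde\alpha,\mu)-\partial_\mu\bar m(\mu)\|=o_p(1).
\label{eq:jac}
\end{equation}
Indeed, replacing $\tilde\alpha$ by $\alpha$ changes the average by at most $C\Pn[F^*|D|]=O_p(\eta)$. After this replacement, the difference tends to zero at each $\mu$ by Chebyshev's inequality. It is Lipschitz in $\mu$ with constant $C(\Pn F+1)=O_p(1)$, so a finite net of $\Theta$ proves (\ref{eq:jac}). Integrating along segments gives, uniformly on $\Theta$,
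\begin{equation}
\Pn c_0(\mu)-\Pn c_0(\mu_0)=\bar m(\mu)+o_p(1)\|\mu-\mu_0\|.
\label{eq:incr}
\end{equation}

Let $q\ge2$ and work on $I_{l'}$. By (\ref{eq:taylor}),
\[
\Pn c_0(\mu_0)+\Pn Q_{1,A}(\mu_0)=\Pn m(W,\alpha,\mu_0)-\Pn R+\Pn\sum_{j=1}^qc_j(\mu_0)(U_{j,A}-D^j).
\]
This is $O_p(N^{-1/2})$ uniformly over $A\subset\cC$, by (\ref{eq:delta}) and Lemmas \ref{lm:pilot}, \ref{lm:U}(iii) and \ref{lm:max}. By (\ref{eq:cbound}),
\[
\|\Pn Q_{1,A}(\mu)-\Pn Q_{1,A}(\mu_0)\|\le C\big(\Pn V_0+\max_A\Pn V_{1,A}\big)\|\mu-\mu_0\|.
\]
The factor in parentheses is $o_p(1)$ by Lemmas \ref{lm:pilot}, \ref{lm:U}(i) and \ref{lm:max}. Combining these bounds with (\ref{eq:incr}) and Lemma \ref{lm:smed}, we obtain, uniformly on $\Theta$,
\begin{equation}
\|\Psi(\mu)-\bar m(\mu)\|\le O_p(N^{-1/2})+o_p(1)\|\mu-\mu_0\|.
\label{eq:psi}
\end{equation}
The function $\Psi$ is continuous, so $\tilde\mu_l$ exists, and $\|\Psi(\tilde\mu_l)\|\le\|\Psi(\mu_0)\|$. Assumption \ref{as:model}(ii) now gives
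\[
\|\tilde\mu_l-\mu_0\|/K\le O_p(N^{-1/2})+o_p(1)\|\tilde\mu_l-\mu_0\|,
\]
which proves the claim for $q\ge2$. If $q=1$, then $\Psi=\Pn c_0$, and $\Pn c_0(\mu_0)=O_p(T^{-1/2})$ by (\ref{eq:taylor}) and Lemma \ref{lm:pilot}. Thus (\ref{eq:psi}) holds with $T^{-1/2}$ in place of $N^{-1/2}$, and the same argument applies.\hfill\qedsymbol

\bigskip
\textbf{Proof of Proposition \ref{pr:equiv}}

Work on $I_l$, where $\tilde\mu_l$ is fixed by the conditioning. By (\ref{eq:delta}) and Lemmas \ref{lm:U}(iii), \ref{lm:max} and \ref{lm:smed},
\[
\smed_A\Pn_lQ_{2,A}(\tilde\mu_l)=\Pn_l\sum_{j=2}^qc_j(\tilde\mu_l)D^j+o_p(N^{-1/2}).
\]
For $q=1$ this is trivial. Proposition \ref{pr:prelim} allows us to apply Lemma \ref{lm:linear}. Since $\bar r=D+\bar u+\bar x$, where $\bar x$ averages $x_t$ over the last $J$ periods, the two terms $\Pn_l[\tilde a_lD]$ cancel and
\[
\hat\psi_l=\Pn_l[\tilde a_l(\bar u+\bar x)]+\Pn_l\sum_{j=1}^qc_j(\tilde\mu_l)D^j+o_p(N^{-1/2}).
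\]
We simplify this in three steps. First, $\Pn_l[\tilde a_l\bar x]=o_p(N^{-1/2})$ by (\ref{eq:x}). Second, $\tilde a_l-a$ is $\F_{T-J}$-measurable, so $(\tilde a_l-a)\bar u$ has mean zero and
\begin{equation}
\E\|(\tilde a_l-a)\bar u\|^2\le K^{1/2}\,\E\|\tilde a_l-a\|^2/J=o(1).
\label{eq:a}
\end{equation}
Its sample average is therefore $o_p(N^{-1/2})$. Third, replacing $\tilde\mu_l$ by $\mu_0$ changes the sum by at most $C\|\tilde\mu_l-\mu_0\|\Pn_lV_0$. This is $O_p(\eta N^{-1/2})$ if $q\ge2$ and $O_p(1/T)$ if $q=1$, and hence $o_p(N^{-1/2})$ in both cases.

Adding $\Pn_lc_0(\mu_0)$ and using (\ref{eq:taylor}) and Lemma \ref{lm:pilot}, we obtain
\[
\Pn_lc_0(\mu_0)+\hat\psi_l=\Pn_l[m(W,\alpha,\mu_0)+a\bar u]+o_p(N^{-1/2}).
\]
Averaging over the $L$ folds completes the proof.\hfill\qedsymbol

\bigskip
\textbf{Proof of Theorem \ref{thm:main}}

The $m_i^*$ are i.i.d.\ with mean zero. Their fourth moments are bounded, because $\E[\bar u^4|\F_{T-J}]\le K$. Lyapunov's theorem gives $N^{-1/2}\sum_im_i^*\xrightarrow{d}\mathcal N(0,\Omega)$.

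The corrections $\hat\psi_l$ do not depend on $\mu$. By (\ref{eq:incr}), uniformly on $\Theta$,
\[
\hat m^*(\mu)=\hat m^*(\mu_0)+\bar m(\mu)+o_p(1)\|\mu-\mu_0\|.
\]
Since $\Upsilon$ is positive definite, the definition of $\hat\mu$ gives $\|\hat m^*(\hat\mu)\|\le O_p(1)\|\hat m^*(\mu_0)\|$, which is $O_p(N^{-1/2})$ by Proposition \ref{pr:equiv}. Assumption \ref{as:model}(ii) then yields $\hat\mu-\mu_0=O_p(N^{-1/2})$. It also implies that $G$ has full column rank.

With probability tending to one $\hat\mu$ is interior, so $\hat G'\Upsilon_N\hat m^*(\hat\mu)=0$. The second derivatives of $\bar m$ are bounded. Hence $\hat G\xrightarrow{p}G$ by (\ref{eq:jac}), and
\[
\hat m^*(\hat\mu)=\hat m^*(\mu_0)+G(\hat\mu-\mu_0)+o_p(N^{-1/2}).
\]
Solving the first-order condition and applying Proposition \ref{pr:equiv} proves (\ref{eq:clt}). The same argument, with $\alpha_i$ in place of $\tilde\alpha_{il}$ and no correction, gives (\ref{eq:clt}) for $\hat\mu^{\rm or}$ with $a=0$. This proves the oracle equivalence.

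For the variance estimator, the distance between $m(W,\tilde\alpha,\hat\mu)+\tilde a_l\bar r$ and $m^*$ is at most
\[
CF^*(|D|+\|\hat\mu-\mu_0\|)+\|\tilde a_l\|(|D|+T^{-1/2})+\|(\tilde a_l-a)\bar u\|.
\]
The sample mean square of this bound is $o_p(1)$ by Lemma \ref{lm:pilot}, H\"older's inequality and (\ref{eq:a}). By Cauchy--Schwarz and Chebyshev's inequality, $\hat\Omega=N^{-1}\sum_im_i^*m_i^{*\prime}+o_p(1)\xrightarrow{p}\Omega$. Hence $\hat V\xrightarrow{p}V$.\hfill\qedsymbol

\section{Proof of Theorem \ref{thm:lower}}

In all cases $Y_t=\alpha+u_t$, the $u_t$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $\alpha$, and $\Theta$ is a sufficiently large ball.

\medskip
\textbf{Cases (i) and (ii).} Let $\alpha$ and $\zeta$ be standard normal, independent of each other and of the shocks. For $\mathcal D\subset\{1,\dots,T\}$ and $0<h\le T^{-1/2}$, consider the two outcomes
\[
W^{(0)}=h\sum_{t\in\mathcal D}u_t+\varsigma_0\zeta,\qquad W^{(1)}=h\alpha-h\sum_{t\notin\mathcal D}u_t+\varsigma_1\zeta.
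\]
Choose $\varsigma_0,\varsigma_1\ge1$ so that both have variance 3, which is possible because $h^2(T+1)\le2$. Both are instances of Example \ref{ex:ols}, with slopes $0$ and $h$. In both, $\E m(W,\alpha,\mu)=\mu_0-\mu$, and Assumption \ref{as:smooth} holds with $\kappa=2$ and $F=C(1+|W|+|\alpha|)^2$.

In both designs $(W,Y_1,\dots,Y_T)$ is centered Gaussian with $\operatorname{Cov}(W,Y_t)=h1\{t\in\mathcal D\}$. The observed data therefore have the same distribution. If $u_t$ has coefficient $b_t$ in $W$, Gaussian regression gives
\[
d_t=|b_t|/\operatorname{Var}(W|\F_{t-1})^{1/2}\le|b_t|.
\]

For (i), take $|\mathcal D|=T/2$ and $h=T^{-1/2}$. Each design has exactly $T/2$ exogenous periods, and $\sqrt Nh\to\infty$. No estimator can be $\sqrt N$-consistent under both. For (ii), take $\mathcal D=\emptyset$ and $h=N^{-1/2}$. The two laws of $\sqrt N(\hat\mu_2-\mu_{02})$ differ by a shift of one, so they cannot both have centered normal limits. The choice $\mathcal D=\emptyset$ and $h=1/T$ proves the statement about time averages in the introduction.

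\medskip
\textbf{Cases (iii) and (iv).} Let $W$ be constant, so that all periods are exogenous. Let $\phi$ be the standard normal density, and take $w\ge w_N:=2\sqrt{(T+1)\log N}$. Give $\alpha$ one of the two densities $\phi(z)(1\pm\sin wz)$.

Let $p_0$ and $\E_0$ denote the density of $Y=(Y_1,\dots,Y_T)$ and the expectation when $\alpha\sim\mathcal N(0,1)$. The two densities of $Y$ are $p_0(y)(1\pm\E_0[\sin w\alpha|Y=y])$. Under $\E_0$, the conditional law of $\alpha$ given $Y$ is normal with variance $1/(T+1)$. Hence
\[
|\E_0[\sin w\alpha|Y]|\le e^{-w^2/(2T+2)}\le N^{-2}.
\]
The total variation distance between the two samples is thus at most $1/N$. It suffices to show that the two parameter values $\mu_\pm$ satisfy $\sqrt N(\mu_+-\mu_-)\to\infty$.

Suppose that $f(z)=\int_0^\infty\sin(vz)\,\nu(dv)$ for a positive measure $\nu$ with $\int\min(v,1)\,\nu(dv)<\infty$. For $m=f(\alpha)-\mu$ and $w\ge1$, Fubini's theorem gives
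\begin{equation}
\mu_+-\mu_-=\int_0^\infty\big(e^{-(v-w)^2/2}-e^{-(v+w)^2/2}\big)\nu(dv)\ge\tfrac13\,\nu([w,w+1]).
\label{eq:gap}
\end{equation}
The inequality holds because the integrand is nonnegative and is at least $e^{-1/2}-e^{-2}$ on $[w,w+1]$.

For (iii), take
\[
f(z)=\sum_{j\ge1}j^{-2}2^{-j(q+1)}\sin(2^jz),
\]
which has $q+1$ bounded continuous derivatives. Let $w$ be the smallest power of two that is at least $w_N$. Then (\ref{eq:gap}) is at least $N^{-g(q+1)/2-o(1)}$, and $g(q+1)<1$.

For (iv), put $c=12\pi\sqrt B$. Formula 3.981.1 of \cite{gr} gives
\[
\mathsf L(cz)-\frac12=\frac12\tanh\frac{cz}2=\int_0^\infty\frac{\sin(vz)}{c\sinh(\pi v/c)}\,dv.
\]
The constant $1/2$ does not affect $\mu_+-\mu_-$. Take $w=w_N$, so that $w+1\le3\sqrt B\log N$ for large $N$. Then
\[
\nu([w,w+1])\ge\frac2c\,e^{-\pi(w+1)/c}\ge\frac2c\,N^{-1/4}.
\]

In both cases $\E m=\mu_0-\mu$, so Assumption \ref{as:model} holds. Assumption \ref{as:smooth} holds with $\kappa=0$ and constant $F$, where for (iv) we use the derivative bound in Example \ref{ex:logit}.\hfill\qedsymbol

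\end{document}
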